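# Test particles for quantum causal structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** The process matrix formalism contains superpositions of ordinary causal structures, together with processes that have no known interpretation. Here it is shown that one operational requirement separates the two. A process *carries a probe* if it can be extended by a quantum system that each laboratory receives intact whenever the others let it pass. No order of visits, time parameter or background space-time is assumed. A process on $n$ laboratories carries an $n$-level probe if and only if it is a quantum circuit with quantum control of causal order, whereas $n-3$ levels do not suffice. These circuits also form the largest class of processes closed under adding a qubit link between two laboratories. A quantitative version shows that violating a causal inequality forces a minimum amount of noise on every sufficiently large probe.

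## I. Introduction

### A. Why test particles

A directed graph is acyclic exactly when a path through all its vertices can be added without the result containing a cycle. In a causal model, such a path could be the route of a test particle: an extra system that visits each event and leaves the original mechanisms unchanged. The possibility of adding a test particle still makes sense when there is no graph, so it can be used to ask whether an *indefinite* causal structure is acyclic.

The question arises in the framework of Costa and Shrapnel [1]. They base quantum causal models on directed acyclic graphs (DAGs), and then consider sums of amplitudes associated with different DAGs, such as the quantum switch [2]. They ask whether more general process matrices [3] can be read in the same way, and point to the violation of causal inequalities [3, 4] as evidence that some cannot. Behind this lies the problem of finding a principle that selects the physical processes [5].

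### B. This work

Here the processes that can carry a quantum test particle are determined exactly. They are the *quantum circuits with quantum control of causal order* (QC-QCs) of Wechs, Dourdent, Abbott and Branciard [6]. The hypothesis only says that each laboratory can catch the particle if no other interferes. A sum over causal orders follows from it, and so do all causal inequalities. This answers the question of Ref. [1], once the DAGs in the sum are required to govern additional systems as well.

QC-QCs were introduced by construction. Their correlations obey causal inequalities [6], as Purves and Short also found for a related model [7]. The best-known principle that makes no reference to space-time is purifiability [8], but it admits processes that violate causal inequalities. The closest earlier result is due to Salzger and Vilasini [9], who derive QC-QCs from closed-laboratory conditions in a classical acyclic space-time. In their derivation an acyclic background is a premise. The present one starts from an arbitrary process matrix, and therefore also applies to proposals in which classical space-time is absent.

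Other structural results concern special cases. Bipartite unitary processes decompose into two ordered branches [10, 11], and two differently ordered unitary Markovian processes with equal local dimensions cannot be superposed without a control [12]. Causally separable processes have recently been identified with circuits with classical control of order [13].

Sec. II fixes the formalism. Probes are defined in Sec. III, where the main tool, a union bound valid without causal order, is proved. Sec. IV contains the characterisation and determines the required probe size up to an additive constant. Noisy probes and qubit links are treated in Sec. V. The longer proofs are in the appendices.

## II. Quantum causal structures

### A. Process matrices

Consider laboratories $j\in N=\{1,\dots,n\}$, $n\ge2$, with finite-dimensional input and output Hilbert spaces $I_j$ and $O_j$. A global past or future counts as a laboratory with trivial input or output. The notation $[\psi]=|\psi\rangle\langle\psi|$ is used throughout.

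As in Ref. [1], a linear map $M_j$ from input to output operators is identified with its transposed Choi matrix. Its *effect* $E_j=\operatorname{tr}_{O_j}M_j$ satisfies $\operatorname{tr}M_j(\rho)=\operatorname{tr}E_j\rho$. A matrix $W$ on all inputs and outputs is identified with the multilinear functional

$$W(M_1,\dots,M_n)=\operatorname{tr}[(M_1\otimes\dots\otimes M_n)W].$$

The functional is called *positive* if $W\ge0$. It is a *process* if, in addition, it equals $1$ whenever all $M_j$ are channels. Inserting instruments then gives outcome probabilities.

Correlations between settings and outcomes are *causal* if they can be generated by visiting the laboratories one at a time [14]. The next laboratory may be chosen at random, depending on previous settings and outcomes, and its outcome may also depend on its own setting. Causal inequalities are the linear constraints obeyed by all such correlations.

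### B. Amplitudes

Positivity is equivalent to the existence of an *amplitude*. This is a multilinear function $w(A)=w(A_1,\dots,A_n)$ of operators $A_j:I_j\to O_j$, with values in a Hilbert space $\mathcal H$, such that

$$W(A_1\cdot B_1^\dagger,\dots,A_n\cdot B_n^\dagger)=\langle w(B)|w(A)\rangle. \tag{1}$$

Here $A\cdot B^\dagger$ is the map $\rho\mapsto A\rho B^\dagger$, whose effect is $B^\dagger A$.

Each operator $A_j$ may have an additional output, a *memory* that stays in the laboratory. The amplitude extends componentwise, with values in $\mathcal H$ tensored with the memories. Eq. (1) then holds with the memories traced out on the left. Normalisation says that $w(A)$ is a unit vector whenever all $A_j$ are isometries. The symbol $A\oplus A'$ denotes the sum of two operators that write into orthogonal subspaces of the memory.

A process for a single laboratory has the form $\rho\otimes\mathbb 1$ [3]. Hence, if every laboratory other than $k$ applies a fixed isometry,

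$$\langle w(\dots,B',\dots)|w(\dots,B,\dots)\rangle=\operatorname{tr}(B'^\dagger B\rho_k). \tag{2}$$

The state $\rho_k$ *arriving* at $k$ does not depend on the operation performed there.

### C. Quantum control of causal order

For $K\subseteq N$, write $M_K=(M_j)_{j\in K}$. The following characterisation from Ref. [6] serves as the definition.

**Definition 1 (QC-QC).** A process $W$ is a QC-QC if there are positive functionals $W_{K,k}(M_K;E)$, for $k\notin K$ and operators $E$ on $I_k$, such that for every $K\subseteq N$

$$\delta_{K,\varnothing}+\sum_{l\in K}W_{K\setminus l,\,l}(M_{K\setminus l};E_l)=\sum_{k\notin K}W_{K,k}(M_K;\mathbb 1)+\delta_{K,N}W(M_N). \tag{3}$$

The term $W_{K,k}$ describes the branch in which the laboratories in $K$ have acted and $k$ is next. Different orders within $K$ can interfere, and the choice of $k$ can depend coherently on earlier operations.

## III. Probes

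### A. Definition

Let $Q=\mathbb C^d$. Enlarge each laboratory to have input $I_j\otimes Q$ and output $O_j\otimes Q$, and add a *source* with trivial input and output $Q$. A laboratory is *idle* if it applies a map of the form $M_j\otimes\mathrm{id}$.

**Definition 2 (probe).** A process $W$ *carries a $d$-level probe* if there is a process $\widetilde W$ for the source and the enlarged laboratories with the following properties.

- **(P1)** If all laboratories are idle and the source emits $\mathbb 1/d$, then $\widetilde W$ reduces to $W$.
- **(P2)** For every $k$ and every pure state $\psi$, if the source emits $\psi$ and all laboratories other than $k$ apply idle channels, then the probe arrives at $k$ in the state $\psi$.

When several laboratories act on the probe, nothing is required beyond the validity of $\widetilde W$.

### B. Examples

*1. Definite order.* A causal model on a DAG carries a probe of any dimension. It suffices to add an identity wire that follows a topological order of the DAG. The wire may connect laboratories that previously could not signal to each other.

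*2. Controlled DAGs.* In the quantum-controlled structures of Ref. [1], each branch can be given its own wire. When the laboratories are idle all these wires implement the identity, so coherence between the branches is preserved.

*3. Classical probes.* If (P2) were required only for the states of one basis, every process would qualify. The extension could measure the source and send the result to everyone. The restriction found below therefore depends on the probe being quantum.

### C. A union bound without causal order

Gao's union bound [15] limits the disturbance caused by a sequence of projective tests that are individually likely to succeed. The next lemma gives such a bound when there is no sequence.

**Lemma 1.** Let $w$ be an amplitude of a process, let $A_j$ be isometries, and let $\rho_j$ be the resulting arriving states. For projectors $\Pi_j$ on the inputs, put $\varepsilon_j=\operatorname{tr}[(\mathbb 1-\Pi_j)\rho_j]$. Then

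$$\|w(A_1,\dots,A_n)-w(A_1\Pi_1,\dots,A_n\Pi_n)\|^2\le4\sum_j\varepsilon_j .$$

*Proof.* Let $h(z)$ be the amplitude of the operators $A_j(\Pi_j+z(\mathbb 1-\Pi_j))$. This vector-valued polynomial has norm $1$ on the unit circle, and hence norm at most $1$ in the disc. Thus $u(z)=1-\operatorname{Re}\langle h(1)|h(z)\rangle$ is harmonic and non-negative, with $u(1)=0$.

By Eq. (2), $\langle h(1)|h'(1)\rangle=\sum_j\varepsilon_j$. Harnack's inequality gives $u(r)\ge u(0)(1-r)/(1+r)$ for $0<r<1$. Dividing by $1-r$ and letting $r\to1$ yields $u(0)\le2\sum_j\varepsilon_j$. Finally, $\|h(1)-h(0)\|^2\le2u(0)$. ∎

## IV. Superpositions of DAGs

### A. The characterisation

A bare expansion into DAG amplitudes imposes no restriction. The edgeless graph has amplitudes $V\bigotimes_jA_j|\chi_j\rangle$, with $V$ an isometry, and for large enough $\mathcal H$ these span all multilinear functions. For the graphs in an expansion to have a causal meaning, another system should be able to travel along them. Choosing a topological order for each DAG and collecting terms leads to the following definition.

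**Definition 3.** A process is a *superposition of DAGs* if it has an amplitude $w=\sum_\pi w^{(\pi)}$, with multilinear terms indexed by the permutations of $N$, such that for every $d$

$$\widetilde w(A_1\otimes X_1,\dots,A_n\otimes X_n;\psi)=\sum_\pi w^{(\pi)}(A)\otimes X_{\pi(n)}\cdots X_{\pi(1)}\psi \tag{4}$$

is an amplitude of a process. Here $X_j$ acts on $Q$ and $\psi$ is the vector emitted by the source.

Definition 3 prescribes how the probe moves. The main result is that Definition 2, which makes no such prescription, selects the same processes.

**Theorem 1.** For a process $W$ on $n$ laboratories and any $d\ge n$, the following are equivalent:

1. $W$ carries a $d$-level probe;
2. $W$ is a superposition of DAGs;
3. $W$ is a QC-QC.

The proof is in Appendix A. The required probe size does not depend on the dimensions of the laboratories. Since QC-QCs produce only causal correlations [6], no process that violates a causal inequality carries an $n$-level probe. This includes the purifiable examples of Ref. [8].

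The proof also provides a method of causal discovery, in which the probe is used as a counter. Each laboratory in $K$ adds one if its chosen event $M_j$ occurs, and each laboratory outside $K\cup\{k\}$ subtracts one. The probability that $k$ reads $|K|$ and observes the effect $E$ is $W_{K,k}(M_K;E)$. Every term in Eq. (3) can therefore be measured on $\widetilde W$ without prior knowledge of any order.

### B. The size of the probe

One might expect a single qubit to be enough, since it already cannot be cloned. In fact, no fixed dimension works for all $n$.

**Theorem 2.** For $n\ge5$ and $2\le d\le n-3$, there is a process on $n$ laboratories that carries a $d$-level probe and is not a QC-QC. The process can be chosen diagonal, with one input bit and one output bit per laboratory.

The construction is in Appendix B. It uses the Cayley–Hamilton theorem, which makes different routes of a small probe linearly dependent. The smallest dimension that characterises QC-QCs is thus $n-2$, $n-1$ or $n$.

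## V. Beyond perfect probes

### A. Noise and causal inequalities

The probe need not be perfect, and no single system has to visit more than two laboratories. For each pair $e\subseteq N$, let the source emit a system $Q_e=\mathbb C^d$. Give laboratory $k$ the additional input and output $\bigotimes_{e\ni k}Q_e$.

The process $W$ *carries $d$-level pair probes with error $\varepsilon$* if some process on these systems satisfies (P1), with a maximally mixed source, and the following relaxation of (P2). When the source emits any pure product state $\bigotimes_e\psi_e$ and the other laboratories apply idle channels, each laboratory $k$ finds the state $\bigotimes_{e\ni k}\psi_e$ with probability at least $1-\varepsilon$.

**Theorem 3.**

(a) Suppose $W$ carries $d$-level pair probes with error $\varepsilon$. For any correlations obtained from $W$ by local instruments, there are causal correlations that differ from them, for every choice of settings, by at most

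$$4\sqrt{n\varepsilon}+\frac{8n^2}{d}$$

in total variation distance.

(b) If $W$ carries such probes for arbitrarily large $d$, there is a single QC-QC whose outcome distributions are within $4\sqrt{n\varepsilon}$ of those of $W$, for all local instruments. In particular, if $\varepsilon=0$ then $W$ is a QC-QC.

The proof is in Appendix C. For example, suppose a process exceeds the causal winning probability of a game by $\delta$. Then all its pair probes with $d\ge16n^2/\delta$ have error at least $\delta^2/(64n)$.

### B. Qubit links

A *qubit link* between laboratories $j$ and $k$ is an extension as in Definition 2, with $d=2$, in which only $j$ and $k$ are enlarged and (P2) is required only for them. Its direction is not specified. A class of processes is *closed under links* if, for every member and every pair of its laboratories, it contains an extension by a qubit link between that pair.

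**Corollary 4.** The QC-QCs form the largest class of processes closed under links.

*Proof.* Consider the circuit constructed in Appendix A.1 with $d=2$. Absorb the probe into the internal spaces at all laboratories other than $j$ and $k$. This gives a QC-QC with the required link, in which the source acts first.

Conversely, let $W$ belong to a class closed under links. Successively add $m$ links for every pair of its original laboratories. Property (P1) for the final process follows by iteration.

Now let all original laboratories except $k$ be idle on all probes, and consider one of the links ending at $k$. By Eq. (2), $k$ may be taken idle on the probes added later. If their sources are maximally mixed, (P1) removes them, so the chosen link fails with probability zero. By positivity, this remains true for all states of those sources.

Thus every product of pure qubit states arrives intact at $k$. By linearity the sources can be merged into one, and entangled states arrive intact too. So $W$ carries $2^m$-level pair probes without error for every $m$, and Theorem 3(b) applies. ∎

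## VI. Conclusions

Acyclicity has an operational meaning for indefinite causal structures, namely the ability to carry a quantum test particle. The processes with this property are exactly the QC-QCs. Any theory described by process matrices in which two laboratories can always be joined by a qubit link is confined to this class, whatever it assumes about space-time. Whether a theory of quantum gravity has this closure property is a physical question that the theorems do not decide.

Two quantitative questions remain open. One is the exact probe dimension between $n-2$ and $n$. The other is the optimal trade-off between probe noise and the violation of a given causal inequality.

## Appendix A: Proof of Theorem 1

The implication 2 ⇒ 1 is immediate. If $X_j=\mathbb 1$ for all $j\ne k$, Eq. (4) equals $w(A)\otimes X_k\psi$, which gives (P1) and (P2).

### 1. From circuits to superpositions

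The implication 3 ⇒ 2 uses the circuit construction of Ref. [6], recalled here for completeness. By positivity, there are multilinear functions $w_{K,k}(A_K)\in I_k\otimes\mathcal H_{K,k}$ with

$$\langle w_{K,k}(B)|(E\otimes\mathbb 1)\,w_{K,k}(A)\rangle=W_{K,k}(A\cdot B^\dagger;E).$$

Eq. (3) says that the assignment

$$U_K:\ \bigoplus_{l\in K}A_l\,w_{K\setminus l,\,l}(A)\ \longmapsto\ \bigoplus_{k\notin K}w_{K,k}(A)$$

preserves inner products. The left side is read as $1$ for $K=\varnothing$, and the right side as $w(A)$ for $K=N$. Enlarge the spaces $\mathcal H_{K,k}$ in order of increasing $|K|$, and finally $\mathcal H$, so that each $U_K$ extends to an isometry on all of $\bigoplus_{l\in K}O_l\otimes\mathcal H_{K\setminus l,l}$. Conversely, any such family of isometries defines vectors whose inner products satisfy Eq. (3).

Expanding the $U_K$ into blocks gives $w=\sum_\pi w^{(\pi)}$. The term $w^{(\pi)}$ applies $A_{\pi(1)},\dots,A_{\pi(n)}$ in sequence, with blocks of the $U_K$ between them. Replacing every $U_K$ by $U_K\otimes\mathbb 1_Q$ produces Eq. (4).

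If the enlarged laboratories apply isometries, every step of this circuit preserves the total norm. Their memories cause no difficulty, since all summands entering $U_K$ carry the memories of the same set $K$. Thus Eq. (4) defines a process.

### 2. Operations that preserve the probe state

The rest of this appendix proves 1 ⇒ 3. Fix an orthonormal basis of $Q$, labelled by $\mathbb Z_d$. Relabelling this basis simultaneously at the source and at all probe inputs and outputs preserves Definition 2, and so does mixing. Hence $\widetilde W$ may be assumed invariant under these permutations.

Let $\widetilde w(Z;\psi)$ be an amplitude of $\widetilde W$, and put $w_\psi(A)=\widetilde w(A_1\otimes\mathbb 1,\dots,A_n\otimes\mathbb 1;\psi)$. By the symmetry and (P1), $w_x$ is an amplitude of $W$ for every basis vector $x$.

**Lemma 2.** If $Z_j(v\otimes\psi)=(A_jv)\otimes\psi$ for all $j$ and all $v\in I_j$, then $\widetilde w(Z;\psi)=w_\psi(A)$.

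*Proof.* Normalise $\psi$ and put $\Pi_j=\mathbb 1\otimes[\psi]$. For isometries $A_j$, Lemma 1 and (P2) give

$$\widetilde w(A_1\otimes[\psi],\dots,A_n\otimes[\psi];\psi)=w_\psi(A).$$

Let $T_j$ be any isometries for the enlarged laboratories. The operators $(A_j\otimes[\psi])\oplus T_j(\mathbb 1-\Pi_j)$ are isometries, so their amplitude is a unit vector. It is an orthogonal sum of $2^n$ terms, one of which is the unit vector $w_\psi(A)$. All other terms therefore vanish.

Every operator is proportional to a memory component of an isometry. These identities consequently hold for arbitrary $A_j$ and $T_j$. The lemma follows by expanding $Z_j=A_j\otimes[\psi]+Z_j(\mathbb 1-\Pi_j)$. ∎

### 3. A conservation law

Take distinct basis vectors $x,y$. For $k\notin K$, put $K'=N\setminus(K\cup\{k\})$. Let $b_{K,k}(A)$ be the amplitude obtained when the source emits $y$ and the laboratories apply

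$$A_j\otimes[y]\quad(j\in K),\qquad A_k\otimes|x\rangle\langle y|,\qquad A_j\otimes[x]\quad(j\in K').$$

Define a multilinear functional by $F_{K,k}(A\cdot B^\dagger)=\langle w_x(B)|b_{K,k}(A)\rangle$. By permutation symmetry, it does not depend on the pair $(x,y)$.

For any $K\subseteq N$, apply Lemma 2 with $\psi=y+tx$ and

$$Z_j=A_j\otimes|\psi\rangle\langle y|\quad(j\in K),\qquad Z_j=A_j\otimes([x]-t|x\rangle\langle y|)\quad(j\notin K).$$

The first probe operator fixes $\psi$ and the second annihilates it. Hence $\widetilde w(Z;\psi)=\delta_{K,N}(w_y+tw_x)$. Compare the coefficients of $t$. The contribution from the source is $\delta_{K,\varnothing}w_x$, again by Lemma 2, so

$$\delta_{K,\varnothing}w_x+\sum_{l\in K}b_{K\setminus l,\,l}-\sum_{k\notin K}b_{K,k}=\delta_{K,N}w_x .$$

Taking the inner product with $w_x(B)$ gives

$$\delta_{K,\varnothing}W+\sum_{l\in K}F_{K\setminus l,\,l}=\sum_{k\notin K}F_{K,k}+\delta_{K,N}W. \tag{A1}$$

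### 4. Independence of the remaining laboratories

Fix $k$. Let every other laboratory apply $V_j=\sum_zA_j^z\otimes[z]$, where the $A_j^z$ are arbitrary isometries with a common memory. Write $M_j^{yx}$ for the map $A_j^y\cdot A_j^{x\dagger}$ with the memory traced out.

Let $\Lambda$ be the resulting channel from the source to the input of $k$. Polarising Eq. (2) in the source vector gives

$$\langle\widetilde w(V,Z';x)|\widetilde w(V,Z;y)\rangle=\operatorname{tr}[Z'^\dagger Z\,\Lambda(|y\rangle\langle x|)].$$

By Lemma 2, $\widetilde w(V,Z;y)=0$ whenever $Z$ annihilates $I_k\otimes y$. Therefore

$$\Lambda(|y\rangle\langle x|)=\lambda^{yx}\otimes|y\rangle\langle x|$$

for some operators $\lambda^{yx}$ on $I_k$.

Let $x\ne y$ and $E=B'^\dagger B$. There are two useful factorisations:

$$E\otimes|x\rangle\langle y|=(B'\otimes[x])^\dagger(B\otimes|x\rangle\langle y|)=(B'\otimes|y\rangle\langle x|)^\dagger(B\otimes[y]).$$

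Together with Lemma 2, they give

$$\operatorname{tr}E\lambda^{yx}=\langle w_x(A^x,B')\,|\,\widetilde w(V,B\otimes|x\rangle\langle y|;y)\rangle, \tag{A2}$$

$$\operatorname{tr}E\lambda^{yx}=\langle\widetilde w(V,B'\otimes|y\rangle\langle x|;x)\,|\,w_y(A^y,B)\rangle. \tag{A3}$$

Multiply each $A_j^z$ by an independent phase $e^{i\theta_{j,z}}$, and expand the $V_j$ into blocks. The term with blocks $(z_j)_{j\ne k}$ acquires the phase

$$\prod_je^{i(\theta_{j,z_j}-\theta_{j,x})}\ \text{ in (A2)},\qquad\prod_je^{i(\theta_{j,y}-\theta_{j,z_j})}\ \text{ in (A3)}.$$

Within each expansion these characters are distinct. The only ones common to both are $\prod_{j\in K}e^{i(\theta_{j,y}-\theta_{j,x})}$, for $K\subseteq N\setminus k$. All other terms must vanish.

By Eq. (A2), the coefficient of the character labelled by $K$ is

$$F_{K,k}(M_K^{yx},\,B\cdot B'^\dagger,\,M_{K'}^{xx}).$$

In Eq. (A3), the same coefficient has $z_j=y$ for $j\in K'$, and so does not involve $A_j^x$ for those $j$. It is therefore independent of the channels $M_{K'}^{xx}$. As a Fourier coefficient of $\operatorname{tr}E\lambda^{yx}$, it depends on $B$ and $B'$ only through $E$.

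The maps $M_j^{yx}$ span all linear maps. Indeed, any contractions $A,B$ can be completed to isometries $A\oplus A''\oplus0$ and $B\oplus0\oplus B''$, which yield the map $A\cdot B^\dagger$. Also, with a memory, $B\cdot B'^\dagger$ is an arbitrary linear map. Hence there are multilinear functionals $W_{K,k}$ with

$$F_{K,k}(M_K,M_k,C_{K'})=W_{K,k}(M_K;E_k)$$

for all linear maps $M_j$ and all channels $C_j$. Inserting channels outside $K$ in Eq. (A1) now gives Eq. (3). Moreover,

$$\operatorname{tr}E\lambda^{yx}=\sum_{L\subseteq N\setminus k}W_{L,k}(M_L^{yx};E). \tag{A4}$$

Eq. (A4) also holds for $y=x$. By Lemma 2, $\lambda^{xx}$ depends only on the $A_j^x$, so one may set $A_j^z=A_j^x$ for all $z$. The laboratories other than $k$ are then idle. By (P2), the probe marginal of $\Lambda$ is the identity channel, which forces $\Lambda(\rho)=\sigma\otimes\rho$ for a fixed state $\sigma$. All $\lambda^{yx}$ now coincide, as do all $M_j^{yx}$, and the diagonal case follows from the off-diagonal one.

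### 5. Positivity

It remains to show that $W_{K,k}\ge0$. This is the only step that uses $d\ge n$. Put $\omega=e^{2\pi i/d}$ and $S=\sum_x\omega^x[x]$. The operator $S$ raises by one the index of the Fourier basis $\phi_m=d^{-1/2}\sum_x\omega^{mx}|x\rangle$.

Consider the following experiment, in which the source emits $\phi_0$.

- Each $j\in K$ performs a two-outcome instrument $(M_j,M_j')$ and applies $S$ to the probe on the first outcome only.
- Each $j\in K'$ performs a fixed channel $C_j$ and applies $S^\dagger$ to the probe.
- Laboratory $k$ tests the effect $E\otimes[\phi_{|K|}]$ and emits a fixed state.

The operations outside $k$ have dilations of the form used above. With $\zeta=\omega^{y-x}$, they give $M_j^{yx}=\zeta M_j+M_j'$ on $K$ and $M_j^{yx}=\zeta^{-1}C_j$ on $K'$. The test succeeds with probability

$$p=\frac1{d^2}\sum_{x,y}\omega^{-|K|(y-x)}\operatorname{tr}E\lambda^{yx}.$$

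By Eq. (A4), $\operatorname{tr}E\lambda^{yx}$ is a Laurent polynomial in $\zeta$, with exponents from $-|K'|$ to $|K|$. These $n$ exponents are distinct modulo $d$. The average thus extracts the coefficient of $\zeta^{|K|}$, to which only $L=K$ contributes:

$$p=W_{K,k}(M_K;E).$$

On the other hand, sum over the set $J\subseteq K$ of laboratories that obtain their first outcome. This gives

$$p=\sum_{J\subseteq K}G_J(M_J,M'_{K\setminus J};E).$$

Each functional $G_J$ is obtained from $\widetilde W$ by inserting fixed completely positive maps on the probes and on the remaining systems. Its matrix is therefore positive semidefinite.

Suppose $l\in K\setminus J$. Choose $M_l=0$, let $M_l'$ be completely depolarising, and put $E=\mathbb 1$. For every other $j\in K$, let both $M_j$ and $M_j'$ be half the completely depolarising channel. Then $p=0$, while the $J$ term is a positive multiple of $\operatorname{tr}G_J$. All terms are non-negative, so $G_J=0$.

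Only $G_K$ survives. Since instrument elements and effects span the relevant spaces, $W_{K,k}=G_K\ge0$. ∎

## Appendix B: Proof of Theorem 2

### 1. The process

Write $i,o\in\{0,1\}^n$ for the input and output strings, and $e_k$ for the string with a single $1$ in position $k$. Strings are added modulo two. Define three functions of $o$, which vanish except as follows:

$$f_1=1\text{ on }\{0,e_1\},\qquad f_2=1\text{ on }\{e_3,e_2+e_3\},\qquad f_3=-\tfrac12\text{ on }\{0,e_3\}.$$

Each $f_k$ is independent of $o_k$. For small $\eta>0$, let $W$ be diagonal with entries

$$W(i|o)=\frac1n\sum_{k=1}^n\delta_{i,e_k}+\eta\sum_{k=1}^3f_k(o)(\delta_{i,0}-\delta_{i,e_k}).$$

Its validity will follow from that of the extension constructed below.

If $W$ were a QC-QC, Eq. (3) for $K=N$ would give $W(0|o)=\sum_kg_k(o)$, with $g_k\ge0$ independent of $o_k$. Consequently,

$$W(0|e_1)=\sum_kg_k(e_1+e_k)\le\sum_kW(0|e_1+e_k).$$

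The left side is $\eta$ and the right side is $\eta/2$. So $W$ is not a QC-QC.

### 2. An inequality for small probes

For a matrix-valued multilinear function $p(X_1,\dots,X_n)$, let $|p|^2$ denote the positive functional on the probe systems with amplitude $p(X)\psi$. Let $Y$ be the average of the products of $X_4,\dots,X_n$ over all orders, and put

$$p_1=X_1X_3X_2Y,\qquad p_2=X_2X_3X_1Y,\qquad p_3=X_3X_2X_1Y,\qquad G_k=|p_k|^2 .$$

Since $X_k$ is the leftmost factor of $p_k$, the matrix $G_k$ is the identity on the probe output of $k$.

For each sequence $s=(l_1,\dots,l_r)$ of distinct laboratories, with $2\le r<n$, let $D_s$ be the positive functional with amplitude

$$(X_{l_r}X_{l_{r-1}}-X_{l_{r-1}}X_{l_r})X_{l_{r-2}}\cdots X_{l_1}\psi\ \otimes\bigotimes_{j\notin s}|X_j\rangle\!\rangle ,$$

where $|X\rangle\!\rangle$ is the vector of entries of $X$. Choose one laboratory $j(s)\notin s$. The matrix $D_s$ is the identity on its probe output. Put $D=\sum_sD_s$.

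There is a constant $c>0$ such that

$$\tfrac12G_3\le G_k+cD,\qquad k=1,2. \tag{B1}$$

To see this, note that $n-3\ge d$. The Cayley–Hamilton theorem then expresses $X^{n-3}$ as a sum of lower powers of $X$, multiplied by homogeneous scalar polynomials of the complementary degree. Polarisation expresses $Y$ as a sum of terms, each a scalar multilinear function of a *nonempty* subset of $X_4,\dots,X_n$ times a product of the others. Also,

$$p_3-p_2=[X_3,X_2]X_1Y,\qquad p_3-p_1=X_3[X_2,X_1]Y+[X_3,X_1]X_2Y.$$

After substituting for $Y$, every term of $(p_3-p_k)\psi$ is the image of the amplitude of some $D_s$ under a fixed linear map. Hence $|p_3-p_k|^2\le cD$ for some $c$. Eq. (B1) follows from $|p_3|^2\le2|p_k|^2+2|p_3-p_k|^2$.

### 3. The extension

Let $G_0$ be the equal mixture of the following processes for the probe alone.

- For each of the $n!$ orders, the identity wire in that order.
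- For each $s$, the circuit that sends the probe through $l_1,\dots,l_{r-2}$ and then through a quantum switch of $l_{r-1}$ and $l_r$. The control is prepared in $|+\rangle$ and measured in the basis $|\pm\rangle$. On outcome $+$, the probe continues through the remaining laboratories in a fixed order. On outcome $-$, they receive maximally mixed states.

The minus branch of the latter circuit is a positive multiple of $D_s$, and each $p_k$ is a linear combination of ordered products. Therefore $G_0$ dominates positive multiples of all $D_s$ and of $G_1,G_2,G_3$.

Define $\widetilde W=\sum_{i,o}[i]\otimes[o]\otimes G(i|o)$, where

$$G(i|o)=\frac1n\sum_{k=1}^n\delta_{i,e_k}G_0+\eta\sum_{k=1}^3f_k(o)(\delta_{i,0}-\delta_{i,e_k})G_k+\eta c\sum_s(\delta_{i,0}-\delta_{i,e_{j(s)}})D_s .$$

*Normalisation.* The first sum is the process $G_0$ together with a shared classical state. Each remaining term is, for some laboratory, traceless on its input bit and the identity on both its outputs. Such a term vanishes when that laboratory applies any channel.

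*Positivity.* For $i=e_k$, the term $G_0/n$ dominates the corrections when $\eta$ is small. For $i=0$, a negative coefficient occurs only at $o=0$ and $o=e_3$. These two cases are covered by Eq. (B1). All other blocks vanish.

*Probe conditions.* If all $X_j$ but one equal $\mathbb 1$, every commutator vanishes. Each other probe amplitude appearing in $G_0,\dots,G_3$ becomes proportional to $X\psi$, where $X$ is the remaining operator. Taking $X=\mathbb 1-[\psi]$ proves (P2). When all laboratories are idle, $G_0,\dots,G_3$ evaluate to $1$ and the $D_s$ to $0$, which proves (P1). ∎

## Appendix C: Proof of Theorem 3

### 1. Passing and keeping the probes

Draw the states $\psi_e$ independently from the Haar measure, and put $\Pi_j=\bigotimes_{e\ni j}[\psi_e]$. Define three maps on the probes of laboratory $j$:

$$\mathrm{pass}(\rho)=\Pi_j\rho\Pi_j,\qquad\mathrm{keep}(\rho)=\operatorname{tr}(\Pi_j\rho)[0],\qquad\mathrm{miss}(\rho)=(\mathbb 1-\Pi_j)\rho(\mathbb 1-\Pi_j).$$

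Fix channels $C_j$ and output states $\tau_j$. For a completely positive, trace non-increasing map $M_j$, let $M_j'(\rho)=\operatorname{tr}[(\mathbb 1-E_j)\rho]\tau_j$. Then

$$M_j\otimes\mathrm{pass}+M_j'\otimes\mathrm{keep}+C_j\otimes\mathrm{miss}$$

is a channel. Insert these channels into $\widetilde W$, let the source emit $\bigotimes_e\psi_e$, and average over the $\psi_e$. The result is

$$\sum_{J\cap T=\varnothing}R_{J,T}\Big(M_J;\bigotimes_{k\in T}(\mathbb 1-E_k)\Big)=1. \tag{C1}$$

Here $R_{J,T}$ is the positive functional for the event that the laboratories in $J$ pass, those in $T$ keep, and all others miss.

Eq. (C1) holds on a set of Hermitian matrices $M_j$ with nonempty interior, so it is a polynomial identity. Its part of degree one in each $M_j$, $j\in K$, and of degree zero in the others, reads

$$R_{K,\varnothing}(M_K)+\sum_{k\notin K}R_{K,k}(M_K;\mathbb 1)=\delta_{K,\varnothing}+\sum_{l\in K}R_{K\setminus l,\,l}(M_{K\setminus l};E_l)+\Delta_K(M_K). \tag{C2}$$

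The remainder is

$$\Delta_K(M_K)=-\sum(-1)^{|L|}R_{J,T}\Big(M_J;\bigotimes_{l\in L}E_l\otimes\mathbb 1\Big),$$

summed over disjoint $J,T$ with $|T|\ge2$ and over $L\subseteq T$ with $J\cup L=K$.

### 2. Two estimates

Fix instruments $\{M_{a_j}\}$, with sums $\overline M_j$. Take isometries $A_j$ that dilate them and record the outcomes in memory. By Lemma 1, the amplitudes of $(A_j\otimes\mathbb 1)_j$ and $(A_j\otimes\Pi_j)_j$ differ in norm by at most $2\sqrt{n\varepsilon}$. Both have norm at most one. Projecting on any set $\mathcal A$ of outcome strings, averaging over the $\psi_e$ and using (P1) gives

$$\sum_{a\in\mathcal A}R_{N,\varnothing}(M_a)\ge\sum_{a\in\mathcal A}W(M_a)-4\sqrt{n\varepsilon}. \tag{C3}$$

The second estimate uses the optimal cloning bound [16] in its product form [17]. A channel turns $m$ independent Haar-random states into two copies of each with average fidelity at most $\gamma^m$, where $\gamma=2/(d+1)$.

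For completeness, this fidelity is $\operatorname{tr}(\mathcal J\Omega^{\otimes m})$, where the Choi matrix $\mathcal J$ has trace $d^m$ and

$$\Omega=\int[\psi]^T\otimes[\psi]\otimes[\psi]\,d\psi=\frac{(\mathbb 1+\mathsf F_{23})(\mathbb 1+\Phi_{12}+\Phi_{13})}{d(d+1)(d+2)}.$$

Here $\mathsf F$ is the swap and $\Phi=\sum_{x,y}|xx\rangle\langle yy|$. Since $\|\Phi_{12}+\Phi_{13}\|=d+1$, one has $\|\Omega\|\le\gamma/d$, which proves the bound.

Now fix $T$. The sum $\sum_JR_{J,T}(\overline M_J;\mathbb 1)$ is the probability that all laboratories in $T$ keep, when the others apply the channels $\overline M_j\otimes\mathrm{pass}+C_j\otimes\mathrm{miss}$. These channels do not depend on the states $\psi_e$ with $e\subseteq T$.

The probability is unchanged if the laboratories in $T$ store their incoming probes, emit $\tau_j\otimes[0]$, and test $\Pi_j$ afterwards. For fixed values of the other $\psi_e$, the stored systems are then the output of a fixed channel applied to $\bigotimes_{e\subseteq T}\psi_e$. Success requires finding two copies of each of these $\binom{|T|}2\ge|T|-1$ states. The probability is thus at most $\gamma^{|T|-1}$.

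For $d\ge4n$, it follows that

$$\sum_K\sum_{a_K}|\Delta_K(M_{a_K})|\le\sum_{t\ge2}\binom nt2^t\gamma^{t-1}\le\frac{e^{2\gamma n}-1-2\gamma n}{\gamma}\le\frac{8n^2}{d}. \tag{C4}$$

For $d<4n$, part (a) holds trivially.

### 3. Part (a)

The following protocol adapts the causal simulation of QC-QCs [6] to approximate conservation. Its states are pairs $s=(K,a_K)$, starting from $K=\varnothing$. Let $\mu(s)$ and $\Delta(s)$ be the left side and the remainder of Eq. (C2), evaluated on $M_{a_K}$.

From $s$, the protocol visits $k\notin K$ and assigns it the outcome $a_k$ with probability

$$P(s\to s')=R_{K,k}(M_{a_K};E_{a_k})/\mu(s).$$

With the remaining probability, or if $\mu(s)=0$, it stops and assigns fixed outcomes to all unvisited laboratories. The choice of $k$ depends only on settings and outcomes in $K$, because $\sum_{a_k}E_{a_k}=\mathbb 1$. The resulting correlations are therefore causal.

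Let $q(s)$ be the probability of reaching $s$, and put $\nu(s)=\max\{\mu(s)-q(s),0\}$. Using $q\ge\mu-\nu$ on the predecessors of a state $s'$, Eq. (C2) gives

$$\nu(s')\le|\Delta(s')|+\sum_s\nu(s)P(s\to s').$$

This also holds for the initial state, where the sum is empty. Summing over successive values of $|K|$ and using Eq. (C4) gives $\sum_a\nu(N,a)\le8n^2/d$.

Finally, $\mu(N,a)=R_{N,\varnothing}(M_a)$. By Eq. (C3), the protocol assigns every set $\mathcal A$ at least its probability under $W$, minus $4\sqrt{n\varepsilon}+8n^2/d$. This is the claimed bound on the total variation distance.

### 4. Part (b)

The matrices $R_{K,\varnothing}$ and $R_{K,k}$ act on spaces independent of $d$. They are bounded, since they are positive and their traces are fixed multiples of probabilities. Take a convergent subsequence as $d\to\infty$. By Eq. (C4), the limits satisfy Eq. (C2) with $\Delta_K=0$.

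For $K\ne N$, the term $R_{K,\varnothing}$ is a branch that stops early. Continue it through the remaining laboratories $k_1<k_2<\dots$, sending them fixed states $\sigma_j$. Explicitly, for each $r$, add

$$R_{K,\varnothing}\otimes\bigotimes_{t<r}(\sigma_{k_t}\otimes\mathbb 1^{O_{k_t}})\otimes\sigma_{k_r}$$

to $R_{K\cup\{k_1,\dots,k_{r-1}\},\,k_r}$. The resulting positive matrices satisfy Eq. (3) for

$$W'=\sum_{K\subseteq N}R_{K,\varnothing}\otimes\bigotimes_{j\notin K}(\sigma_j\otimes\mathbb 1^{O_j}).$$

Inserting channels and summing Eq. (3) over $K$ shows that $W'$ is normalised, so it is a QC-QC. Since $W'\ge R_{N,\varnothing}$, Eq. (C3) gives the claimed distance. For $\varepsilon=0$, the two processes agree on all local instruments, and hence are equal. ∎
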